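# Minimax Assessment of Fixes for Root Cause Diagnosis using Calibrated Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

To confirm the root cause of an anomaly, one must predict the value that the target node would have taken after a fix. Nagalapatti et al. (2025) bound the error of this prediction on chains with one root cause. Their bound for counterfactual estimates pays for the shift between training and anomalous data. Their bound for interventional estimates pays a sum of noise levels that no amount of data reduces. We propose Calibrated Abduction (CAB), which recovers as much of each noise variable as nearby historical data reveal and averages over the rest. Our bound for CAB holds on every acyclic graph and for every set of root causes, with Lipschitz mechanisms and finite noise variance. Apart from in-distribution fit errors, it is at most a constant times an explicit modulus $\omega$. On a chain with $L$ downstream nodes, unit Lipschitz constants and noise level $\sigma$, it improves $\sigma L$ to $O(\sigma\min\{L^{1/2},L^{2/3}m^{-1/3}\})$, where $m$ measures the number of historical samples near the anomaly. We prove a matching lower bound on every graph of bounded degree, in the worst case over root cause sets. When no nearby data are guaranteed, we determine the optimal error within a factor $\sqrt{\pi/2}$ for every graph and every root cause set.

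## 1 Introduction

A fault in one component of a cloud service often surfaces as an anomaly in another. Root cause diagnosis (RCD) traces the anomaly at this target node back to its origin. Nagalapatti et al. (2025) ask a root cause to pass two tests. Under the **anomaly condition**, it is abnormal although its parents are not. Under the **fix condition**, repairing it would have kept the target normal. The second test concerns a counterfactual value $x_n^{\rm CF}$, which has to be estimated from a structural causal model (SCM) fitted to historical data.

The standard estimate first recovers the noise variables from the anomalous instance. This step, called abduction, evaluates the fitted mechanisms where data are scarce. The In-Distribution Interventions (IDI) method of Nagalapatti et al. draws fresh noise $\tilde\epsilon_i$ instead. For a $K$-Lipschitz additive noise chain with a unique root cause $X_j$, their main theorem states
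$$
\mathbb E|x_n^{\rm CF}-\hat x_n^{\rm int}|\le\sum_{i>j}K^{n-i}\Big[\mathrm{fit}_i+\mathrm{std}(\epsilon_i)+\mathrm{std}(\tilde\epsilon_i)+|\mathbb E\epsilon_i-\mathbb E\tilde\epsilon_i|\Big],\tag{1}
$$
where $\mathrm{fit}_i$ collects in-distribution errors. For centered noise they remove the last two terms. The sum $\sum_{i>j}K^{n-i}\mathrm{std}(\epsilon_i)$ remains even when the fit is perfect, and they list this plateau as a limitation.

We ask how much of the plateau is necessary. We introduce CAB (**C**alibrated **Ab**duction) and prove three kinds of results.

- **Upper bounds.** Theorem 1 covers arbitrary acyclic graphs and root cause sets, including several root causes on one path. It replaces the sum of noise levels by a root sum of squares that shrinks with nearby data. Corollary 2 gives the resulting rate.
- **Lower bounds.** Theorems 3 and 4 give lower bounds for all estimators and identify settings in which CAB is optimal.
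- **Adaptivity.** Theorem 5 lets CAB choose its neighborhoods from the data. It rests on an Efron–Stein inequality for sequentially chosen observations.

The table gives the order of the bounds for a chain with $L=n-j$ and noise level $\sigma$, with fit errors omitted.

| | $K=1$ | fixed $K>1$ |
|---|---|---|
| IDI, bound (1) | $\sigma L$ | $\sigma K^{L-1}$ |
| CAB, no nearby data | $\sigma L^{1/2}$ | $\sigma K^{L-1}$ |
| CAB, coverage $m$ | $\sigma\min\{L^{1/2},L^{2/3}m^{-1/3}\}$ | $\sigma K^{L-1}\min\{1,m^{-1/3}\}$ |

## 2 Related Work

We group earlier work by whether it concerns the fix condition, estimation from scarce local data, or our proof tools.

**Causal Fix Approaches.** Budhathoki et al. (2022) attribute outliers to noise variables through counterfactuals. Okati et al. (2024) stress that fitted mechanisms are unreliable at anomalous inputs. The closest work is Nagalapatti et al. (2025), from which we take the problem, the error criterion and the use of resampled noise. Takada and Shingaki (2026) bound attribution errors for linear SCMs given samples from the incident regime. We study nonlinear mechanisms and a single anomalous instance.

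**Bayesian Approaches.** Karimi et al. (2020) derive a posterior over noise from a Gaussian process prior on the mechanisms. Nguyen et al. (2024) use Bayesian linear mechanisms for RCD, and Han et al. (2026) amortize a posterior over SCMs. CAB also averages over a posterior for the noise, but it puts no prior on the mechanisms and has worst-case guarantees.

**Estimation with Limited Overlap.** The rate $m^{-1/(d+2)}$ for one value of a Lipschitz regression function is classical (Stone, 1980). Kpotufe and Martinet (2018), Pathak et al. (2022) and Zamolodtchikov (2026) give minimax rates for a single predictor under covariate shift. Our coverage condition is in their spirit. Our quantity $\omega$ is a modulus of continuity of the kind that governs linear functionals (Donoho, 1994; Armstrong and Kolesár, 2021). We show that it is still attained when the estimates pass through a nonlinear network.

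**Proof Tools.** We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). Stabilizing a posterior by adding Laplace noise is an idea from differential privacy (Dwork et al., 2006). The proof of Lemma 3 adapts the interpolation of Ivanisvili, van Handel and Volberg (2020).

## 3 Problem Formulation

### 3.1 Training Setup

A known acyclic graph has nodes $1,\dots,n$ in topological order. We delete all nodes other than the target $n$ and its ancestors. The oracle SCM is
$$X_i=f_i(Z_i)+\epsilon_i,\qquad Z_i=(X_p)_{p\in\mathrm{Pa}(i)},$$
with independent noise $\epsilon_i\sim\mu_i$. We are given a fitted SCM $(\hat f_i,\hat\mu_i)$, obtained by any method and treated as fixed. Both $f_i$ and $\hat f_i$ are 1-Lipschitz for the distance
$$\rho_i(z,z')=\sum_{p\in\mathrm{Pa}(i)}K_{pi}|z_p-z'_p|,$$
where the edge constants $K_{pi}>0$ are known. The mechanisms need not be bounded. We also hold out a *reference sample* $X^1,\dots,X^N$, drawn i.i.d. from the oracle SCM.

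The *gain* $A_i$ is the sum, over directed paths from $i$ to $n$, of the product of the edge constants, with $A_n=1$. On the chain in (1), $A_i=K^{n-i}$.

### 3.2 Root Causes and Fixes

Let $R\neq\emptyset$ be the set of root causes. Let $D$ consist of their descendants outside $R$, and let $O$ contain the remaining nodes. We order the nodes so that $O$ comes first.

**The Root Cause Distribution.** The test instance $x$, with parent vectors $z_i$, obeys the oracle equations and is independent of the reference sample. Its noise outside $R$ has the usual product law. The vector $\epsilon_R$ is arbitrary and may depend on all the other test noise. This includes the distribution of Nagalapatti et al., where $R=\{j\}$ and $\epsilon_j$ is conditioned on making both $x_j$ and $x_n$ anomalous. It also allows $R$ to be any superset of the true root causes.

**The Fix.** As in their work, each root cause is redrawn from its fitted conditional law. Draw independent $\epsilon_j^{\rm fix}\sim\hat\mu_j$ for $j\in R$, and reveal them to the estimator. The true counterfactual has $x_O^{\rm CF}=x_O$ and
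$$x_j^{\rm CF}=\hat f_j(z_j^{\rm CF})+\epsilon_j^{\rm fix}\quad(j\in R),\qquad x_i^{\rm CF}=f_i(z_i^{\rm CF})+\epsilon_i\quad(i\in D).$$
An *estimator* is any possibly randomized function of $R$, the fitted SCM, the reference sample, $x$ and $\epsilon^{\rm fix}$. Its *error* is $\mathbb E|x_n^{\rm CF}-\hat x_n|$.

For $i\in D$, let $\sigma_i>0$ bound the standard deviations of $\mu_i$ and $\hat\mu_i$, and put $w_i=A_i\sigma_i$. By moving one constant into both $f_i$ and $\hat f_i$, we take $\hat\mu_i$ to have mean zero. The *fit errors* are
$$e_i=\mathbb E|f_i(z_i^{\rm CF})-\hat f_i(z_i^{\rm CF})|,\qquad \eta_i\ge W_2(\mu_i,\hat\mu_i),$$
where $W_p$ is the Wasserstein distance. Neither depends on the anomalous noise $\epsilon_R$.

If $|f_i-\hat f_i|\le M$, then $e_i$ is at most $\mathbb E|f_i(Z_i)-\hat f_i(Z_i)|$ plus $M$ times the total variation distance between the laws of $Z_i$ and $z_i^{\rm CF}$. Thus $e_i$ plays the role of $\mathrm{fit}_i$ in (1). If $\hat\mu_i$ is the empirical law of validation residuals, then $W_2(\mu_i,\hat\mu_i)$ is at most the root mean square of $f_i-\hat f_i$ on the validation set, plus a sampling term that tends to zero.

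## 4 Calibrated Abduction vs. Interventions for RCD

We first set up the objects needed to state the bounds.

**Definition 1.** For $u\in\mathbb R^D$, let $F(u)$ be the target value produced by the fitted equations from the values $x_O$, the noise $\epsilon^{\rm fix}$ on $R$ and the noise $u$ on $D$.

The usual counterfactual estimate evaluates $F$ at the residuals $x_i-\hat f_i(z_i)$. IDI evaluates it at a draw from $\bigotimes_{i\in D}\hat\mu_i$.

**Definition 2.** Let $\mathcal N_i(k)$ index the $k$ reference samples with the smallest $\rho_i(Z_i^t,z_i)$, with ties broken by index. Let $h_i(k)$ be the largest of these $k$ distances, with $h_i(0)=0$. Put
$$b_i(k)=\big(\mathbb E\min\{h_i(k),\sigma_i\}^2\big)^{1/2},\qquad v(k)=\min\{1,3/k\},\qquad v(0)=1.$$

**Definition 3 (CAB).** Each node $i\in D$ has parameters $k=k_i\in\{0,\dots,N\}$ and $\beta_i\ge0$, and receives a law $\hat\nu_i$. If $k=0$ or $h_i(k)>\sigma_i$, set $\hat\nu_i=\hat\mu_i$. Otherwise put $s=\sigma_i/\sqrt k$ and proceed as follows.

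1. Draw an independent $\zeta_i$ with density $e^{-|t|/s}/(2s)$, and form
$$y_i=x_i-\frac1k\sum_{t\in\mathcal N_i(k)}X_i^t+\zeta_i .$$
2. With $U^0,\dots,U^k$ i.i.d. from $\hat\mu_i$ and $V=U^0-\frac1k\sum_{t=1}^kU^t$, define the kernel
$$\nu_{i,k}(S\mid y)=\frac{\mathbb E[1_{U^0\in S}\,e^{-|y-V|/s}]}{\mathbb E[e^{-|y-V|/s}]}.\tag{2}$$
3. Let $\hat\nu_i$ be the image of $\nu_{i,k}(\cdot\mid y_i)$ under clipping to $[y_i-s^2/\beta_i,\ y_i+s^2/\beta_i]$. There is no clipping if $\beta_i=0$.

The CAB estimate is $\hat x_n=\int F\,d\bigotimes_{i\in D}\hat\nu_i$.

The laws $\hat\nu_i$ are computed without evaluating any fitted mechanism at the anomalous parents.

**Theorem 1.** *In the setting of Section 3, fix integers $0\le k_i\le N$ and numbers $\beta_i\ge b_i(k_i)+2\eta_i$. Then the CAB estimate satisfies*
$$
\mathbb E|x_n^{\rm CF}-\hat x_n|\le\sum_{i\in D}A_i(e_i+\eta_i)+\Big(\sum_{i\in D}w_i^2\,v(k_i)\Big)^{1/2}+19\sum_{i\in D:\,k_i\ge1}A_i\beta_i .
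$$

*Proof Sketch:* A nonlinear mechanism can turn a centered error into a bias, so propagating point estimates of the noise through the Lipschitz bounds only yields a sum over nodes. We instead couple the data to an ideal experiment in which (2) is the exact posterior of the noise. There the Efron–Stein inequality adds the errors in squares. The Laplace noise and the clipping make the posterior stable, so passing to the actual data costs only $O(\beta_i)$ at each node.

**Remark:** With all $k_i=0$, CAB returns the mean of the IDI draw. Its error is then at most
$$\sum_{i\in D}A_i(e_i+\eta_i)+\|w\|_2,\tag{3}$$
whereas the plateau in (1) corresponds to $\|w\|_1$. Positive $k_i$ remove the plateau. Indeed, conditioning on events of positive probability preserves absolute continuity, so under the distribution of Nagalapatti et al. each $z_i$ lies almost surely in the support of $Z_i$. Hence $b_i(k)\to0$ for each fixed $k$ as $N\to\infty$. If $k_i\to\infty$ slowly enough and $\beta_i=b_i(k_i)+2\eta_i$, only fit errors remain.

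Next, we turn Theorem 1 into a rate.

**Definition 4.** For $m_i>0$ and $d_i\ge1$, node $i$ is *$(m_i,d_i)$-covered* if $b_i(k)\le\sigma_i(k/m_i)^{1/d_i}$ for all $1\le k\le N$. For a set $I$ of nodes, the *modulus* is
$$
\omega_I=\max\Big\{\sum_{i\in I}w_i\theta_i:\ \theta\ge0,\ \sum_{i\in I}\big(\theta_i^2+m_i\theta_i^{d_i+2}\big)\le1\Big\}.\tag{4}
$$

Coverage holds if, for every $\theta\le1$, the expected number of reference samples within distance $\sigma_i\theta$ of $z_i$ is at least $2m_i\theta^{d_i}$ (Lemma 4). Typically $d_i$ is the in-degree, and $m_i\ll N$ for a rare anomaly. Coverage with $m_i\le1$ always holds.

**Corollary 2.** *Suppose each $i\in D$ is $(m_i,d_i)$-covered and $N\ge2^{d_i}m_i$. With parameters that depend only on $(A_i,\sigma_i,\eta_i,m_i,d_i)_{i\in D}$, CAB satisfies*
$$\mathbb E|x_n^{\rm CF}-\hat x_n|\le\sum_{i\in D}A_i(e_i+39\eta_i)+41\,\omega_D .$$

**Remark:** For common $m$ and $d$, Hölder's inequality gives
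$$\omega_D\le\min\big\{\|w\|_2,\ m^{-1/(d+2)}\|w\|_{(d+2)/(d+1)}\big\}.$$
When the weights are equal, taking equal $\theta_i$ shows that this is tight within a factor $\sqrt2$. The case $d=1$ gives the table in Section 1.

We now turn to lower bounds. Call $I\subseteq D$ *exposed* if both of the following hold.

- Every parent of a node in $I$ lies in $R$ and has no child in $D\setminus I$.
- Any two nodes of $I$ either have disjoint parent sets, or have the same parents, incoming edge constants, $\sigma_i$ and $m_i$.

**Theorem 3.** *Fix the graph, the edge constants, $R$ and $(\sigma_i,m_i)_{i\in D}$, and let $d_i=|\mathrm{Pa}(i)|$. Let $I$ be exposed and let $\gamma>0$. For every sufficiently large $N$ there are two instances of Section 3 with the following properties. In both, every $i\in D$ is $(m_i,d_i)$-covered, $\hat\mu_i=\mu_i$ and $\sum_{i\in D}A_ie_i\le\gamma$. Every estimator has error at least $\omega_I/16$ on one of them.*

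*Proof Sketch:* The two oracle SCMs differ by small bumps at the anomalous parent values. The constraint in (4) limits the information about the bumps: $\theta_i^2$ comes from the test instance, and $m_i\theta_i^{d_i+2}$ from the reference sample. The bumps change the noise that explains $x$, and so move the counterfactual by $\omega_I/2$.

**Remark:** The modulus is monotone and subadditive in $I$. Theorem 3 therefore matches Corollary 2 in the following cases, as the fit errors tend to zero.

1. *Chains with one root cause.* Take $R=\{j\}$, $K>1$ and common $\sigma,m$. Then $I=\{j+1\}$ is exposed and $\omega_D\le\frac K{K-1}\omega_I$. The minimax error has order $\sigma K^{L-1}\min\{1,m^{-1/3}\}$.
2. *Fan-out from one root cause.* Let the root cause have $L$ identical children, which are the parents of the target. They form an exposed set $I$, and $\omega_D\le\omega_I+\sigma_n$. So the growth $L^{2/3}$ can be necessary with a single root cause.
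3. *Every graph of maximum degree $\Delta$.* Let $P$ be the set of nodes that have a parent, each with given $\sigma_i$ and $m_i$. Color $P$ greedily with $\Delta^2+1$ colors so that nodes within undirected distance two differ. Each color class is exposed when $R$ is its complement. The minimax error, in the worst case over $R$, thus lies between $\omega_P/(16(\Delta^2+1))$ and $41\omega_P$.

Without a coverage guarantee, (3) is nearly exact for every graph and every root cause set.

**Theorem 4.** *Fix the graph, the edge constants, $R$, $(\sigma_i)_{i\in D}$, $N$ and $\gamma>0$. Every estimator has error at least $\sqrt{2/\pi}\,\|w\|_2-\gamma$ on some instance with $\hat\mu_i=\mu_i$ and $\sum_{i\in D}A_ie_i\le\gamma$.*

*Proof Sketch:* We give the mechanisms unknown slopes outside the training range. For a large anomaly, these slopes hide all the downstream noise.

Complete proofs are in Appendix B.

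## 5 Our Approach: CAB with Unknown Coverage

An operator sees one anomaly and rarely knows how well it is covered. CAB can choose its neighborhoods from the observed distances, provided that the fault does not anticipate later noise. The results of Section 4 do not need this assumption.

**Assumption 1.** For each $i\in D$, the test noise $\epsilon_i$ is independent of $(x_1,\dots,x_{i-1})$.

**Step 1 of CAB: Choosing the neighborhoods.** Fix a desired accuracy $\lambda>0$. At each $i\in D$, let $k_i$ be the smallest minimizer of
$$c_i(k)=w_i^2v(k)/\lambda+A_ih_i(k)$$
over those $k\in\{0,\dots,N\}$ with $h_i(k)\le\sigma_i$. Set $\beta_i=h_i(k_i)+2\eta_i$.

**Step 2 of CAB: Assessing the fix.** Compute $\hat x_n$ as in Definition 3, and apply the anomaly detector of the target to it.

**Theorem 5.** *Under Assumption 1, put $J=\mathbb E\sum_{i\in D}c_i(k_i)$. Then*
$$\mathbb E|x_n^{\rm CF}-\hat x_n|\le\sum_{i\in D}A_i(e_i+35\eta_i)+\pi\sqrt{\lambda J}+17J .$$
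*If the hypotheses of Corollary 2 hold for some $(m_i,d_i)$ with $\omega_D\le\lambda$, then $J\le11\omega_D$.*

*Proof Sketch:* Now $k_i$ depends on the noise at earlier nodes, so the joint posterior need not be a product. Lemma 3 shows that errors still add in squares, at the cost of a factor $\pi$.

**Remark:** Up to fit errors, CAB thus reaches accuracy $O(\lambda)$ whenever $\omega_D\le\lambda$, without knowing any $m_i$ or $d_i$.

## 6 Limitations and Conclusion

**Limitations:** (1) We do not show that the fit terms are optimal. CAB needs the bounds $K_{pi}$, $\sigma_i$ and $\eta_i$ unless all $k_i=0$. (2) Our lower bounds range over the model of Section 3, where root cause values are arbitrary and variances are constrained only on $D$. They are not restricted to anomalies generated by conditioning on detector thresholds. (3) For a given $R$, Theorem 3 can leave a gap. In particular, for a chain with one root cause and $K\le1$, we prove optimality uniformly in the depth only when no coverage is guaranteed. (4) We report no experiments.

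**Conclusion:** The plateau in the interventional bound can be reduced in two ways. Averaging turns the sum of noise levels into a root sum of squares, which is optimal up to $\sqrt{\pi/2}$ without nearby data. Calibrated abduction then uses the available nearby data to reach the modulus $\omega_D$. Both guarantees hold on arbitrary acyclic graphs with arbitrary sets of root causes.

## A Preliminaries

Call $g$ *$A$-Lipschitz* if $|g(u)-g(u')|\le\sum_iA_i|u_i-u'_i|$. For such $g$ and independent $U_i$, the Efron–Stein inequality gives $\mathrm{Var}\,g(U)\le\sum_iA_i^2\,\mathrm{Var}\,U_i$. We also use Pinsker's inequality $\mathrm{tvd}\le\sqrt{\mathrm{KL}/2}$, and the formula $W_1(\nu,\nu')=\sup_g\int g\,d(\nu-\nu')$ over 1-Lipschitz $g$. For a random variable, $\|\cdot\|_2$ denotes the $L^2$ norm.

**Lemma 1 (Propagation).** *The function $F$ is $A$-Lipschitz, and $\mathbb E|x_n^{\rm CF}-F(\epsilon_D)|\le\sum_{i\in D}A_ie_i$.*

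*Proof.* The absolute differences $\delta_i$ between the runs with $u$ and $u'$ satisfy
$$\delta_i\le\sum_{p\in\mathrm{Pa}(i)}K_{pi}\delta_p+1_{i\in D}|u_i-u'_i|.$$
Unrolling this recursion proves the first claim. By induction along the graph, $x_n^{\rm CF}=F(u^\star)$ for $u_i^\star=\epsilon_i+f_i(z_i^{\rm CF})-\hat f_i(z_i^{\rm CF})$. The second claim follows. ∎

**Lemma 2 (Stability).** *Let $U^0,V,s$ be as in Definition 3. Let $\zeta$ be independent Laplace noise of scale $s$, put $Y=V+\zeta$, and write $\nu_y=\nu_{i,k}(\cdot\mid y)$.*

*(a) $\nu_Y$ is the conditional law of $U^0$ given $Y$, and $\mathbb E\,\mathrm{Var}(\nu_Y)\le\sigma_i^2v(k)$.*

*(b) Let $Y'$ be any random variable with $\|Y'-Y\|_2\le\beta$. Let $\hat\nu$ be the image of $\nu_{Y'}$ under clipping to $[Y'-T,Y'+T]$, where $T=s^2/\beta$. Then $\mathbb E\,W_1(\nu_Y,\hat\nu)\le17\beta$.*

*Proof.* (a) The first claim is Bayes' rule. Put $r(y)^2=\int(u-y)^2\,\nu_y(du)$. Since $\hat\mu_i$ is centered,
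$$\mathbb E\,r(Y)^2=\mathbb E(V-U^0)^2+\mathbb E\zeta^2\le3s^2 .$$
As $\mathrm{Var}(\nu_y)\le r(y)^2$, we get $\mathbb E\,\mathrm{Var}(\nu_Y)\le3\sigma_i^2/k$. The law of total variance also bounds this by $\sigma_i^2$.

(b) The case $\beta=0$ is trivial. Fix $y,y'$, put $\delta=|y-y'|$, and let $C$ map a law to its image under clipping to $[y'-T,y'+T]$. Since $(a-T)_+\le a^2/(4T)$,
$$W_1(\nu_y,C\nu_y)\le\int(|u-y'|-T)_+\,\nu_y(du)\le\delta+\frac{r(y)^2}{4T}.$$
By (2), the density $d\nu_{y'}/d\nu_y$ lies in $[e^{-2\delta/s},e^{2\delta/s}]$. If $\delta\le s/2$, it is therefore within $4\delta/s$ of 1. Testing against 1-Lipschitz functions that vanish at $y$ then gives
$$W_1(C\nu_y,C\nu_{y'})\le W_1(\nu_y,\nu_{y'})\le4\delta r(y)/s .$$
If $\delta>s/2$, then $W_1(C\nu_y,C\nu_{y'})\le2T\le8T\delta^2/s^2$. In both cases,
$$W_1(\nu_y,C\nu_{y'})\le\delta+\frac{r(y)^2}{4T}+\frac{4\delta r(y)}s+\frac{8T\delta^2}{s^2}.$$
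Substitute $(Y,Y')$ and take expectations. By Cauchy–Schwarz, the result is at most $(1+\frac34+4\sqrt3+8)\beta\le17\beta$. ∎

**Lemma 3 (Efron–Stein with sequentially chosen observations).** *Let*
$$\mathcal F_1\subseteq\mathcal H_1\subseteq\mathcal F_2\subseteq\dots\subseteq\mathcal H_L\subseteq\mathcal F_{L+1}$$
*be $\sigma$-fields. Suppose each $U_i\in L^2$ is independent of $\mathcal F_i$ and is $\mathcal F_{i+1}$-measurable. Let $\nu_i$ be its conditional law given $\mathcal H_i$. If $g$ is an $\mathcal F_1$-measurable $A$-Lipschitz function, then*
$$\Big\|g(U)-\int g\,d\bigotimes_i\nu_i\Big\|_2\le\pi\Big(\sum_iA_i^2\,\mathbb E\,\mathrm{Var}(\nu_i)\Big)^{1/2}.$$

*Proof.* We may assume $g(0)=0$. Fix $q\in(0,1)$. Take Bernoulli($q$) variables $\xi_i$ and uniform variables $\tau_i$, mutually independent and independent of $\mathcal F_{L+1}$. Let $\tilde U_i$ equal $U_i$ if $\xi_i=0$, and the $\tau_i$-quantile of $\nu_i$ if $\xi_i=1$. Let $\mathcal F_i^+$ and $\mathcal H_i^+$ be $\mathcal F_i$ and $\mathcal H_i$ enlarged by $(\xi_l,\tau_l)_{l<i}$.

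Given $\mathcal H_i^+$, the variable $\tilde U_i$ has law $\nu_i$ for either value of $\xi_i$. Averaging shows that, given $\mathcal F_i^+$, it has the unconditional law of $U_i$. So $\tilde U_i$ is independent of $\mathcal F_i^+$, and it is $\mathcal F_{i+1}^+$-measurable. It follows that $\tilde U_{>i}$ is independent of $\mathcal F_{i+1}^+$. Hence
$$\text{given }\mathcal H_i^+\text{ and }\tilde U_{>i},\qquad(\xi_i,\tilde U_i)\sim\mathrm{Bernoulli}(q)\otimes\nu_i .\tag{5}$$

The function $\Phi(q)=\mathbb E[g(\tilde U)\mid\mathcal F_{L+1}]$ is a polynomial in $q$, with $\Phi(0)=g(U)$ and $\Phi(1)=\int g\,d\bigotimes_i\nu_i$. Differentiating the Bernoulli weights gives
$$\Phi'(q)=\sum_i\mathbb E[S_i\,g(\tilde U)\mid\mathcal F_{L+1}],\qquad S_i=\frac{\xi_i-q}{q(1-q)}.$$
Put $g_i=\int g(\tilde U_{<i},u,\tilde U_{>i})\,\nu_i(du)$ and $G_i=S_i\,(g(\tilde U)-g_i)$. Given $\mathcal F_{L+1}$, the variable $g_i$ is independent of $\xi_i$. Therefore $\Phi'(q)=\mathbb E[\sum_iG_i\mid\mathcal F_{L+1}]$.

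By (5), $\xi_i$ is independent of $\mathcal H_i^+\vee\sigma(\tilde U_{\ge i})$. Both $g(\tilde U)-g_i$ and every $G_l$ with $l<i$ are measurable for this $\sigma$-field. Hence $\mathbb E[G_lG_i]=0$ for $l<i$. Using (5) again, together with the Lipschitz bound in coordinate $i$,
$$\mathbb EG_i^2=\frac{\mathbb E(g(\tilde U)-g_i)^2}{q(1-q)}\le\frac{A_i^2\,\mathbb E\,\mathrm{Var}(\nu_i)}{q(1-q)}.$$
By Jensen's inequality, $\|\Phi'(q)\|_2^2\le\sum_i\mathbb EG_i^2$. The claim follows from $\|\Phi(1)-\Phi(0)\|_2\le\int_0^1\|\Phi'(q)\|_2\,dq$ and $\int_0^1(q(1-q))^{-1/2}dq=\pi$. ∎

**Lemma 4 (Coverage).** *Suppose that, for almost every test value $z_i$,*
$$N\Pr\big(\rho_i(Z_i^1,z_i)\le\sigma_i\theta\mid z_i\big)\ge2m\theta^d\qquad\text{for all }\theta\in[0,1],$$
*where $d\ge1$. Then node $i$ is $(m,d)$-covered.*

*Proof.* Given $z_i$, generate the $N$ distances by applying their quantile function to i.i.d. uniform variables. Let $\tau_{(k)}$ be the $k$-th smallest of these uniform variables. The hypothesis gives
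$$\min\{h_i(k)/\sigma_i,1\}\le\big(N\tau_{(k)}/(2m)\big)^{1/d}.$$
We have $\mathbb E\tau_{(k)}^2=\frac{k(k+1)}{(N+1)(N+2)}\le2k^2/N^2$. Jensen's inequality now yields $b_i(k)^2\le\sigma_i^2(k/m)^{2/d}$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**The ideal experiment.** Write $\epsilon_i^0$ for the test noise and $\epsilon_i^1,\dots,\epsilon_i^N$ for the reference noise. For each $i\in D$ and each $t$, use fresh randomness to attach to $\epsilon_i^t$ a variable $U_i^t\sim\hat\mu_i$, according to an optimal $W_2$ coupling. Then $\|\epsilon_i^t-U_i^t\|_2\le\eta_i$. For $k_i\ge1$ define
$$Y_i=U_i^0-\frac1{k_i}\sum_{t\in\mathcal N_i(k_i)}U_i^t+\zeta_i,\qquad\nu_i=\nu_{i,k_i}(\cdot\mid Y_i),$$
drawing $\zeta_i$ even when CAB does not use it. For $k_i=0$ put $Y_i=0$ and $\nu_i=\hat\mu_i$. By Lemma 1 and coordinatewise coupling of the two product laws,
$$
\mathbb E|x_n^{\rm CF}-\hat x_n|\le\sum_{i\in D}A_i(e_i+\eta_i)+\Big\|F(U^0)-\int F\,d\bigotimes_i\nu_i\Big\|_2+\sum_{i\in D}A_i\,\mathbb E\,W_1(\nu_i,\hat\nu_i).\tag{6}
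$$

**The middle term.** Condition on all test variables, including $U^0$ and $\epsilon^{\rm fix}$, and reveal the reference sample one node at a time. The set $\mathcal N_i(k_i)$ is determined before node $i$ is revealed. The pairs $(\epsilon_i^t,U_i^t)_{t\ge1}$ are i.i.d. and independent of everything revealed earlier. Since $k_i$ is deterministic, the selected pairs, listed by index, are i.i.d. with the coupling law. They are also independent across nodes and independent of the test variables. This argument places no restriction on $\epsilon_R$.

The test noise outside $R$ has a product law, and $x_O$ is a function of $\epsilon_O$. So the pairs $(U_i^0,Y_i)$, $i\in D$, are mutually independent, and independent of the variables $(x_O,\epsilon^{\rm fix})$ that determine $F$. By Lemma 2(a), the law of $U^0$ given $(x_O,\epsilon^{\rm fix})$ and all the $Y_i$ is $\bigotimes_i\nu_i$. The Efron–Stein inequality, applied conditionally, bounds the square of the middle term by
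$$\sum_iA_i^2\,\mathbb E\,\mathrm{Var}(\nu_i)\le\sum_iw_i^2v(k_i).$$

**The last term.** Nodes with $k_i=0$ contribute nothing. For $k_i\ge1$,
$$
y_i-Y_i=\frac1{k_i}\sum_{t\in\mathcal N_i(k_i)}\big(f_i(z_i)-f_i(Z_i^t)\big)+(\epsilon_i^0-U_i^0)-\frac1{k_i}\sum_{t\in\mathcal N_i(k_i)}(\epsilon_i^t-U_i^t).\tag{7}
$$
The first average is at most $h_i(k_i)$ in absolute value. Let $E_i=\{h_i(k_i)\le\sigma_i\}$. Then
$$\|(y_i-Y_i)1_{E_i}\|_2\le b_i(k_i)+2\eta_i\le\beta_i .$$
Lemma 2(b), with $Y'=Y_i+(y_i-Y_i)1_{E_i}$, gives $\mathbb E[1_{E_i}W_1(\nu_i,\hat\nu_i)]\le17\beta_i$.

Outside $E_i$ we have $\hat\nu_i=\hat\mu_i$. Since $\mathbb E\nu_i=\hat\mu_i$, the product coupling gives $\mathbb E\,W_1(\nu_i,\hat\mu_i)^2\le2\sigma_i^2$. Also $\sigma_i^2\Pr(E_i^c)\le b_i(k_i)^2$. By Cauchy–Schwarz, $E_i^c$ contributes at most $\sqrt2\beta_i$. As $17+\sqrt2\le19$, the theorem follows from (6). ∎

### B.2 Proof of Corollary 2

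Assume $D\ne\emptyset$, since otherwise the error is zero. Let $\theta$ attain $\omega=\omega_D$ in (4). The constraint is active, and $\theta_i\le1$. Since $w_i>0$ and the derivative of the constraint in $\theta_i$ vanishes at zero, the optimality conditions give $\theta_i>0$ and a multiplier $\kappa>0$ with
$$w_i=\kappa\theta_i\big(2+(d_i+2)m_i\theta_i^{d_i}\big).$$
Multiplying by $\theta_i$ and summing shows that $2\kappa\le\omega$.

Put $a_i=m_i(2\theta_i)^{d_i}$ and $k_i^\star=\lfloor a_i\rfloor\le N$. Since $d+2\le2^{d+1}$ for $d\ge1$, we have $w_i\le\omega\theta_i(1+a_i)$. Also $v(k_i^\star)\le5/(k_i^\star+2)\le5/(1+a_i)$. Together with coverage, this gives
$$\sum_iw_i^2v(k_i^\star)\le5\omega\sum_iw_i\theta_i=5\omega^2,\qquad b_i(k_i^\star)\le2\sigma_i\theta_i .\tag{8}$$
Apply Theorem 1 with $k_i^\star$ and $\beta_i=2\sigma_i\theta_i+2\eta_i$. The coefficient of $\omega$ is $\sqrt5+38\le41$. ∎

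### B.3 Proof of Theorem 3

Let $\theta$ attain $\omega_I$, and write $\Lambda_i(z)=\sum_{p\in\mathrm{Pa}(i)}K_{pi}z_p$. We choose constants $\ell$ and $B$ first, then $N$, and finally points $z_i^\star=t_i(1,\dots,1)$ for $i\in I$ with $\Lambda_i(z_i^\star)\ge B+\sigma_i$.

**The two instances.** The noise is $\mathcal N(0,\sigma_i^2)$ on $D$, and centered Laplace of scale $\ell$ elsewhere. In the SCM $\mathcal S^0$, the mechanism $f_i^0$ is $\Lambda_i$ clipped to $[-B,B]$. The SCM $\mathcal S^1$ differs only at nodes $i\in I$, where
$$f_i^1(z)=f_i^0(z)+\big(\sigma_i\theta_i/2-\rho_i(z,z_i^\star)\big)_+ .$$
Since $f_i^0(z)\ge\min\{B,\ B+\sigma_i-\rho_i(z,z_i^\star)\}$, we have
$$f_i^1(z)=\max\{f_i^0(z),\ B+\sigma_i\theta_i/2-\rho_i(z,z_i^\star)\}.$$
So $f_i^1$ is 1-Lipschitz for $\rho_i$. Both mechanisms equal $\Lambda_i$ wherever $|\Lambda_i|<B$.

The fitted SCM is $\mathcal S^0$ in both instances. In the test instance, $\epsilon_R$ is chosen so that the parents of each $i\in I$ equal $t_i$ and all other root causes equal 0. This is consistent because $I$ is exposed and we will give equal $t_i$ to nodes that share parents. Let $\mathbb P^a$ be the law of all observations under $\mathcal S^a$.

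**Choice of $\ell$.** Let $\psi_p$ be the density of $\epsilon_p$. Conditioning on the noise outside $\mathrm{Pa}(i)$ shows that, under $\mathcal S^a$, the vector $Z_i$ has density
$$p_i^a(z)=\mathbb E\prod_{p\in\mathrm{Pa}(i)}\psi_p\big(z_p-c_p^a(z)\big).\tag{9}$$
Here $c_p^a(z)$ is the value of the mechanism $f_p^a$ when the nodes of $\mathrm{Pa}(i)$ are held at $z$.

Let $i\in I$ and $\rho_i(z,z')\le\sigma_i$. The mechanisms are Lipschitz, and the bump at node $l$ has height at most $\sigma_l$. So $|z'_p-z_p|$ and $|c_p^a(z')-c_p^0(z)|$ are bounded by a constant that depends only on the graph, the edge constants and the $\sigma_l$. The parents of $i$ lie in $R$, so each $\log\psi_p$ in (9) is $(1/\ell)$-Lipschitz. We can therefore fix $\ell$, independently of $B$, $N$ and the $t_i$, so that
$$\tfrac12\le p_i^a(z')/p_i^0(z)\le2\qquad\text{whenever }i\in I,\ a\in\{0,1\},\ \rho_i(z,z')\le\sigma_i.\tag{10}$$

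**Choice of $B$.** Under $\mathcal S^a$, the noise on $D$ that explains $x$ is $\epsilon_i^{(a)}=x_i-f_i^a(z_i)$. So the true counterfactual is a function $T^a$ of the observations. The noise on $O$ is the same under both models, and
$$\epsilon_i^{(1)}=\epsilon_i^{(0)}-1_{i\in I}\,\sigma_i\theta_i/2 .$$
Let $E$ be the event that, for both values of $a$, the linear SCM with mechanisms $\Lambda_i$ and noise $(\epsilon_O,\epsilon^{\rm fix},\epsilon_D^{(a)})$ has $|\Lambda_i|<B$ at every node. Under $\mathbb P^0$, the law of this noise does not depend on $B$, $N$ or the $t_i$. Fix $B$ so that $\mathbb P^0(E)\ge3/4$. On $E$ both counterfactuals follow the linear equations, and hence
$$T^0-T^1=\sum_{i\in I}A_i\sigma_i\theta_i/2=\omega_I/2 .\tag{11}$$

**Choice of $t_i$.** The density $p_i^0$ is continuous and positive. By (10) and integrability, it tends to zero at infinity. Let $\mathrm{vol}_i$ be the volume of a $\rho_i$-ball of radius $\sigma_i$. For all large $N$, the intermediate value theorem gives $t_i$ with
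$$\Lambda_i(z_i^\star)\ge B+\sigma_i,\qquad N\,\mathrm{vol}_i\,p_i^0(z_i^\star)=4m_i .$$
Nodes that share parents face the same equation, so they can share $t_i$. Moreover, $t_i\to\infty$ as $N\to\infty$. By (10), for $r\in[0,1]$ and both values of $a$,
$$2m_ir^{d_i}\le N\,\mathbb P^a\big(\rho_i(Z_i^1,z_i^\star)\le\sigma_ir\big)\le8m_ir^{d_i}.\tag{12}$$

**Coverage and fit.** The nodes of $I$ are covered by (12) and Lemma 4. Now let $i\in D\setminus I$. All mechanisms are bounded uniformly in $N$. In the test instance, each parent of $i$ is either a root cause set to 0, or a bounded quantity plus noise of a fixed law. So the laws of $z_i$ are tight as $N$ varies. By (9), $p_i^a$ is bounded below on each compact set by a positive constant independent of $N$. Hence $b_i(k)\to0$ for each fixed $k$. Coverage is automatic for $k\ge m_i$, so it holds for all $k$ once $N$ is large.

The fit errors vanish under $\mathcal S^0$. Under $\mathcal S^1$ they vanish outside $I$, while for $i\in I$,
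$$e_i\le\sigma_i\,\mathbb P^1\big(\rho_i(z_i^{\rm CF},z_i^\star)\le\sigma_i\big).$$
The laws of $z_i^{\rm CF}$ are tight and $t_i\to\infty$. So $\sum_iA_ie_i\le\gamma$ for large $N$.

**Indistinguishability.** The laws $\mathbb P^0$ and $\mathbb P^1$ differ only in the Gaussian conditional laws at nodes of $I$. The bump at $i$ has height and radius $\sigma_i\theta_i/2$. The chain rule and (12) give
$$\mathrm{KL}(\mathbb P^0\|\mathbb P^1)\le\sum_{i\in I}\frac{\theta_i^2}8\Big(1+8m_i(\theta_i/2)^{d_i}\Big)\le\frac12 .$$
By Pinsker's inequality, $\mathrm{tvd}(\mathbb P^0,\mathbb P^1)\le1/2$, so $(\mathbb P^0\wedge\mathbb P^1)(E)\ge1/4$. For any estimator, (11) now gives
$$\mathbb E^0|T^0-\hat x_n|+\mathbb E^1|T^1-\hat x_n|\ge\int_E|T^0-T^1|\,d(\mathbb P^0\wedge\mathbb P^1)\ge\omega_I/8 .$$
One of the two errors is at least $\omega_I/16$. ∎

### B.4 Proof of Theorem 4

Take centered Gaussian noise, with variance $\sigma_i^2$ on $D$ and 1 elsewhere. Let $\hat\mu_i=\mu_i$ and $\hat f_i=\Lambda_i$, with $\Lambda_i$ as in Section B.3. Let $f_i=\Lambda_i$ outside $D$, and
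$$f_i=\Lambda_i-a_i(\Lambda_i-B)_+\qquad(i\in D),$$
where the $a_i$ are independent and uniform on $[0,1/2]$. These mechanisms are 1-Lipschitz for $\rho_i$. In the test instance every root cause equals $t$. It suffices to bound the error averaged over $a$.

We have $F(\epsilon_D)=F(0)+G$, where $F(0)$ is observed and $G\sim\mathcal N(0,\|w\|_2^2)$. Choose $H$ with
$$\mathbb E\min\{|G|,H\}\ge\sqrt{2/\pi}\,\|w\|_2-\gamma/3 .$$

**Choice of $B$.** Since $|f_i|\le|\Lambda_i|$, all reference and counterfactual values are dominated by integrable variables that do not depend on $a$, $B$ or $t$. So, as $B\to\infty$, we have $\sum_iA_ie_i\to0$ uniformly in $a$ and $t$. Also, with probability tending to one, the reference sample equals the one generated from the same noise by the linear SCM.

Fix $B$ so large that $\sum_iA_ie_i\le\gamma$ and that two replacements together change the expected loss, truncated at $H$, by at most $\gamma/3$. We replace $x_n^{\rm CF}$ by $F(0)+G$, using Lemma 1. We replace the reference sample by the linear one, which is independent of $a$.

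**Choice of $t$.** Every $i\in D$ has a parent in $R\cup D$. By induction along the graph, $\Lambda_i(z_i)\to\infty$ almost surely as $t\to\infty$. Given $\epsilon_{O\cup D}$ and $x_1,\dots,x_{i-1}$, the value $x_i$ is uniform on an interval of length $(\Lambda_i(z_i)-B)_+/2$, shifted by $\epsilon_i$. Removing the shift changes this conditional law by at most
$$\min\{1,\ 2|\epsilon_i|/(\Lambda_i(z_i)-B)_+\}$$
in total variation. By sequential coupling and bounded convergence, removing the shifts at all nodes of $D$ changes the joint law of the observations and $\epsilon_D$ by $o(1)$. Fix $t$ so that this change is at most $\gamma/(3H)$.

After the removal, $G$ is independent of the observations. A centered Gaussian satisfies $\Pr(|G-c|>r)\ge\Pr(|G|>r)$ for all $c$ and $r$. So the expected truncated loss of any estimator is at least $\mathbb E\min\{|G|,H\}$. Adding the three losses of $\gamma/3$ proves the theorem. ∎

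### B.5 Proof of Theorem 5

Construct $U_i^t$, $Y_i$ and $\nu_i$ as in Section B.1, now with the random $k_i$. Inequality (6) still holds.

For $i\in D$, let $\mathcal F_i$ be generated by $\epsilon^{\rm fix}$ and all test, reference and auxiliary variables at nodes before $i$. Let $\mathcal H_i=\mathcal F_i\vee\sigma(Y_i)$. The quantities $k_i$, $\mathcal N_i(k_i)$ and $\beta_i$ are $\mathcal F_i$-measurable. So is $F$, because $O$ comes first. By Assumption 1, the pairs $(\epsilon_i^t,U_i^t)_{t=0}^N$ are i.i.d. and independent of $\mathcal F_i$.

Apply Lemma 2 conditionally on $\mathcal F_i$; the case $k_i=0$ is immediate. By part (a), $\nu_i$ is the law of $U_i^0$ given $\mathcal H_i$, and $\mathbb E[\mathrm{Var}(\nu_i)\mid\mathcal F_i]\le\sigma_i^2v(k_i)$. Lemma 3, applied to the nodes of $D$ in order, bounds the middle term of (6) by
$$\pi\Big(\mathbb E\sum_iw_i^2v(k_i)\Big)^{1/2}\le\pi\sqrt{\lambda J}.$$
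By (7), the conditional $L^2$ norm of $y_i-Y_i$ is at most $\beta_i$. Since $h_i(k_i)\le\sigma_i$ by construction, part (b) gives $\mathbb E[W_1(\nu_i,\hat\nu_i)\mid\mathcal F_i]\le17\beta_i$. The last term of (6) is therefore at most $17J+34\sum_iA_i\eta_i$. This proves the first claim.

For the second claim, take $k_i^\star$ from Section B.2, and write $b_i=b_i(k_i^\star)$ and $\omega=\omega_D$. By (8), $\sum_iA_ib_i\le2\omega$. If $h_i(k_i^\star)\le\sigma_i$, then $c_i(k_i)\le c_i(k_i^\star)$. Otherwise $c_i(k_i)\le c_i(0)=w_i^2/\lambda$, and this case has probability at most $b_i^2/\sigma_i^2$. Hence, using (8) and $\omega\le\lambda$,
$$J\le\sum_{i\in D}\Big(\frac{w_i^2v(k_i^\star)}\lambda+A_ib_i+\frac{A_i^2b_i^2}\lambda\Big)\le\frac{5\omega^2}\lambda+2\omega+\frac{4\omega^2}\lambda\le11\omega .\qquad∎$$
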